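\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ta}{\theta,\alpha}

\begin{document}
\title[A short proof for the tempered Erlang queue]{A Short Proof of the Transient Solution of the Tempered Erlang Queue with Multiple Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained derivation of the governing fractional system and the explicit state probabilities of the initially empty tempered Erlang queue with multiple arrivals, a model due to Dhillon and Kataria. The explicit formulas come from one telescoping identity for a reflected random walk, applied to two test functions. Neither the transient solution of the Markovian queue nor Rouch\'e's theorem, Lagrange inversion or a ballot theorem is needed. The original formulas are recovered term by term, with one exception. When batches of two or more customers are allowed, the formula for the states in which all $k$ phases of the current service remain lacks some terms, and we prove its corrected form.
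\end{abstract}

\maketitle

\section{Introduction}
In an Erlang queue, a single server takes each customer through $k$ exponential phases of rate $k\mu$. Its transient behaviour under Poisson arrivals was studied by Luchak (1956, 1958) and Griffiths \textit{et al.} (2006). Pote and Kataria (2025) treated arrivals in batches of sizes $1,2,\dots,l$. Queues time-changed by an inverse stable subordinator were considered in that paper, and earlier by Cahoy \textit{et al.} (2015) and Ascione \textit{et al.} (2020).

Dhillon and Kataria (2025) time-changed the batch model by an inverse tempered stable subordinator. Their main result is the transient solution of this queue when it starts empty. It has three parts, their Theorems 3.1--3.3: a governing system of fractional equations, a series for the zero state probability, and a series for each remaining state probability. Their proof of the two series rests on the solution of the Markovian queue by Pote and Kataria (2025). There, a zero of the denominator of a transformed generating function is located by Rouch\'e's theorem, its powers are expanded by Lagrange's formula and inverted, and coefficients are extracted from the solution of a differential equation. The time change then takes a convolution lemma and a second Laplace inversion. Another known approach to Markovian batch queues is to enumerate lattice paths (see B\"ohm and Mohanty (1994), Gupta and Sen (1996), Krinik and Mohanty (2010)).

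In this paper, we prove all three parts directly from the transition rates. The number of phases in the system is a reflected random walk observed after an independent number of steps. Switching the reflection on one step at a time gives a finite telescoping identity for an arbitrary test function. For one test function every correction term vanishes by symmetry, and the zero state probability remains. Indicator functions give all other states. The coefficients of the series are then read off from the multinomial distribution, with no constrained paths to count. The proof also shows that Theorem 3.3 of Dhillon and Kataria (2025) is incorrect as printed for the phase $s=k$ when $l\ge2$. We prove the corrected statement, which is the printed one in every other case (see Remark \ref{correction}).

Several ingredients are borrowed. Uniformization is due to Jensen (1953) and the recursion for the reflected walk to Lindley (1952). Poisson processes run by inverse subordinators were studied by Meerschaert \textit{et al.} (2011), and Butt \textit{et al.} (2022) describe the fractional $M/M/1$ queue as a discrete chain run by such a process. The two identities of Lemma \ref{walk} are classical in substance. The first is a discrete Duhamel formula, akin to the equations of Bene\v{s} (1960). The second is the emptiness formula that Tak\'acs (1967) obtains from the ballot theorem. The symmetry that we use appears in Dyson's argument in Kac (1954) and in van der Hofstad and Keane (2008). Our shortcut is to obtain the second identity as an instance of the first, and the whole explicit solution from these two.

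The paper has the following structure. Section \ref{prelim} fixes the definitions and the standard facts that we need. In Section \ref{main}, we derive the governing system, the zero state probability and the remaining state probabilities, in this order.

\section{Preliminaries}\label{prelim}
Throughout, $0<\alpha<1$, $\theta>0$ and $\psi=\psi(z)=(z+\theta)^\alpha-\theta^\alpha$. The Laplace transform of $f$ is written as $\tilde f(z)$. Recall that continuous functions whose transforms agree for all large $z$ are equal.

\subsection{Mittag-Leffler function}
For $b,\gamma>0$ and $x\in\mathbb{R}$, let
\[
E_{\alpha,b}^{\gamma}(x)=\sum_{j=0}^{\infty}\frac{\Gamma(\gamma+j)\,x^j}{\Gamma(\gamma)\,j!\,\Gamma(\alpha j+b)}.
\]
Termwise integration gives (see Kilbas \textit{et al.} (2006), Eq. (1.9.13))
\begin{equation}\label{ml}
\int_0^\infty e^{-zt}t^{b-1}E_{\alpha,b}^{\gamma}(xt^\alpha)\dd t=\frac{z^{\alpha\gamma-b}}{(z^\alpha-x)^\gamma},\quad z>|x|^{1/\alpha}.
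\end{equation}

\subsection{Tempered stable subordinator and its inverse}\label{sub}
Let $\{D(y)\}_{y\ge0}$ be the subordinator with $\E e^{-zD(y)}=e^{-y\psi(z)}$. Its L\'evy measure has the tail
\[
\tau(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_t^\infty e^{-\theta y}y^{-\alpha-1}\dd y,\quad\text{with }\tilde\tau(z)=\frac{\psi(z)}{z}.
\]
This measure is infinite, so $D$ is strictly increasing. Hence its inverse $Y(t)=\inf\{y>0:D(y)>t\}$ is continuous, with $Y(0)=0$ and $Y(t)>0$ for $t>0$.

The inclusions $\{D(y)<t\}\subseteq\{Y(t)>y\}\subseteq\{D(y)\le t\}$ have two consequences. First, $\Pr(Y(t)>y)\le e^{t-y\psi(1)}$ by Markov's inequality, so $\E Y(t)<\infty$. Second, if $T$ is an independent exponential time of rate $z$, then
\begin{equation}\label{exp}
\Pr(Y(T)>y)=\E e^{-zD(y)}=e^{-y\psi(z)}.
\end{equation}

\subsection{Fractional derivatives}
The Caputo tempered derivative of $f$ is (see Alrawashdeh \textit{et al.} (2017))
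\[
\partial_t^{\ta}f(t)=\frac{e^{-\theta t}}{\Gamma(1-\alpha)}\frac{\mathrm{d}}{\mathrm{d}t}\int_0^t\frac{e^{\theta y}f(y)}{(t-y)^{\alpha}}\dd y-\theta^\alpha f(t)-f(0)\tau(t).
\]
We use its Laplace transform rule in the following direction. For bounded continuous functions $f$ and $g$ on $[0,\infty)$,
\begin{equation}\label{rule}
z\tilde g(z)=\psi(z)\big(z\tilde f(z)-f(0)\big)\text{ for all }z>0\ \Longrightarrow\ \partial_t^{\ta}f(t)=g(t)\text{ for all }t>0.
\end{equation}
Indeed, the hypothesis implies that both sides of
\[
\frac{1}{\Gamma(1-\alpha)}\int_0^t\frac{e^{\theta y}f(y)}{(t-y)^{\alpha}}\dd y=\int_0^te^{\theta y}\big(g(y)+\theta^\alpha f(y)+f(0)\tau(y)\big)\dd y
\]
have the transform $z^{\alpha-1}\tilde f(z-\theta)$, $z>\theta$. Being continuous, they are equal, and the right side can be differentiated at every $t>0$.

\subsection{Erlang queue with multiple arrivals}\label{queue}
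Fix integers $k,l\ge1$ and positive rates $\mu,\lambda_1,\dots,\lambda_l$. The queue $\{\mathcal{Q}(t)\}_{t\ge0}$ starts in the empty state $(0,0)$. Its other states are $(n,s)$, where $n\ge1$ is the number of customers and $1\le s\le k$ is the number of phases left in the current service. The total number of phases left,
\[
g_k(0,0)=0,\qquad g_k(n,s)=k(n-1)+s,
\]
identifies the states with $\N_0=\{0,1,\dots\}$. In this coordinate, the queue is the Markov chain that jumps from $x$ to $x+jk$ at rate $\lambda_j$, $1\le j\le l$, and from $x\ge1$ to $x-1$ at rate $k\mu$. The state with one more phase than $(n,s)$ is
\begin{equation}\label{next}
(n',s')=\begin{cases}(n,s+1),&s<k,\\(n+1,1),&s=k.\end{cases}
\end{equation}

Put $\Lambda=\lambda_1+\dots+\lambda_l$, $\sigma=\Lambda+k\mu$ and $\kappa=k\mu/\sigma$. Let $\xi_1,\xi_2,\dots$ be independent steps, each equal to $-1$ with probability $\kappa$ and to $jk$ with probability $\lambda_j/\sigma$. The free and the reflected walk are given by $X_0=W_0=0$ and
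\[
X_{N+1}=X_N+\xi_{N+1},\qquad W_{N+1}=\max\{W_N+\xi_{N+1},0\}.
\]
We write $v_N(x)=\Pr(X_N=x)$ and $u_N(x)=\Pr(W_N=x)$. If $\Pi$ is an independent Poisson process of rate $\sigma$, then $W_{\Pi(t)}$ is a Markov chain with the jump rates above. So we may take $g_k(\mathcal{Q}(t))=W_{\Pi(t)}$.

\section{Tempered Erlang queue with multiple arrivals}\label{main}
Let $Y$ be independent of $\Pi$ and of the steps. The tempered queue is $\mathcal{Q}^{\ta}(t)=\mathcal{Q}(Y(t))$. Its probabilities of being in $(0,0)$ and in $(n,s)$ are denoted by $p_0^{\ta}(t)$ and $p_{n,s}^{\ta}(t)$. With
\[
K(t)=\Pi(Y(t)),\qquad q(t,x)=\Pr(W_{K(t)}=x),
\]
we have $p_0^{\ta}(t)=q(t,0)$ and $p_{n,s}^{\ta}(t)=q(t,g_k(n,s))$. For fixed $t$, almost surely $Y(t)$ is not a jump time of $\Pi$, and then $K$ is constant near $t$. Thus $q(t,x)$ and $\Pr(K(t)=N)$ are continuous in $t$.

We use the following notation. For $\m\in\N_0^l$, let $|\m|=\sum_jm_j$ and $\|\m\|=\sum_jjm_j$. For integers $h\ge1$ and $r\ge0$, the constants of Dhillon and Kataria (2025) are
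\begin{align*}
\gamma_h^0(\m)&=h+|\m|+k\|\m\|,\qquad a_r^{n,s}(\m)=|\m|+k(r+1)-s+1,\\
C_h^0(\m)&=h\,(\gamma_h^0(\m)-1)!\,\frac{(k\mu)^{h+k\|\m\|-1}}{(h+k\|\m\|)!}\prod_{j=1}^l\frac{\lambda_j^{m_j}}{m_j!},\\
A_r^{n,s}(\m)&=(a_r^{n,s}(\m)-1)!\,\frac{(k\mu)^{k(r+1)-s}}{(k(r+1)-s)!}\prod_{j=1}^l\frac{\lambda_j^{m_j}}{m_j!},
\end{align*}
where we omit the second subscript of $\gamma^0$ and $C^0$, which always equals $|\m|$. Let
\[
I_n=\{(\m,r)\in\N_0^l\times\N_0:\|\m\|-r=n\}.
\]
Finally, let $\beta=\theta^\alpha-\sigma$ and, for integers $\gamma\ge1$,
\begin{equation}\label{H}
H_\gamma(t)=e^{-\theta t}\sum_{a=0}^\infty\theta^at^{\alpha(\gamma-1)+a}\Big(E_{\alpha,\alpha(\gamma-1)+a+1}^{\gamma}(\beta t^\alpha)-(\theta t)^\alpha E_{\alpha,\alpha\gamma+a+1}^{\gamma}(\beta t^\alpha)\Big).
\end{equation}
Every Mittag-Leffler series in their Theorems 3.2 and 3.3 is of this form. Up to a constant factor, it is the distribution of $K(t)$.

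\begin{lemma}\label{clock}
The series \eqref{H} converges absolutely. For $N\ge0$ and $t\ge0$, we have $\Pr(K(t)=N)=\sigma^NH_{N+1}(t)$, and this function has the Laplace transform $z^{-1}\psi\sigma^N(\sigma+\psi)^{-N-1}$. Consequently,
\begin{equation}\label{mix}
q(t,x)=\sum_{N=0}^\infty\sigma^Nu_N(x)H_{N+1}(t).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{exp}, $Y(T)$ is exponential with rate $\psi$. So $K(T)$ is geometric:
\[
\int_0^\infty ze^{-zt}\Pr(K(t)=N)\dd t=\Pr(K(T)=N)=\frac{\psi\sigma^N}{(\sigma+\psi)^{N+1}}.
\]
On the other hand, termwise use of \eqref{ml} gives, for large $z$,
\[
\tilde H_\gamma(z)=\frac{(z+\theta)^\alpha-\theta^\alpha}{((z+\theta)^\alpha-\beta)^\gamma}\sum_{a=0}^\infty\frac{\theta^a}{(z+\theta)^{a+1}}=\frac{\psi}{z(\sigma+\psi)^\gamma}.
\]
To justify this step, replace $\beta$ by $|\beta|$ and the difference in \eqref{H} by a sum. The same calculation shows that this majorant has a finite transform for large $z$. Apart from the factor $e^{-\theta t}$, its terms are non-negative and non-decreasing in $t$. Hence it is finite for every $t$, and \eqref{H} converges absolutely and locally uniformly. Thus $H_\gamma$ is continuous, and uniqueness of the transform applies. Conditioning on $K(t)$ gives \eqref{mix}.
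\end{proof}

We begin with the governing system. Put $\lambda_n=0$ for $n>l$.

\begin{theorem}\label{system}
For $t>0$, $n\ge1$ and $1\le s\le k$, with $(n',s')$ as in \eqref{next},
\begin{align*}
\partial_t^{\ta}p_0^{\ta}(t)&=-\Lambda p_0^{\ta}(t)+k\mu p_{1,1}^{\ta}(t),\\
\partial_t^{\ta}p_{n,s}^{\ta}(t)&=-(\Lambda+k\mu)p_{n,s}^{\ta}(t)+k\mu p_{n',s'}^{\ta}(t)+\sum_{j=1}^{n-1}\lambda_jp_{n-j,s}^{\ta}(t)+\ind_{\{s=k\}}\lambda_np_0^{\ta}(t).
\end{align*}
The initial values are $p_0^{\ta}(0)=1$ and $p_{n,s}^{\ta}(0)=0$.
\end{theorem}
\begin{proof}
As $K(0)=0$, we have $q(0,\cdot)=u_0$, which gives the initial values. One step of $W$ gives $\sigma(u_{N+1}-u_N)=\mathcal{G}u_N$ on $\N_0$, where
\[
\mathcal{G}u(x)=-(\Lambda+k\mu\ind_{\{x\ge1\}})u(x)+k\mu\,u(x+1)+\sum_{1\le j\le x/k}\lambda_ju(x-jk).
\]
Let $w=\sigma/(\sigma+\psi)$, so that $\sigma(1-w)=\psi w$. By Lemma \ref{clock}, $z\tilde q=(1-w)\sum_{N\ge0}w^Nu_N$. Therefore
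\[
z\,\mathcal{G}\tilde q=\psi\sum_{N=0}^\infty w^{N+1}(u_{N+1}-u_N)=\psi\,(z\tilde q-u_0).
\]
By \eqref{rule}, $\partial_t^{\ta}q=\mathcal{G}q$. At $x=0$ and $x=g_k(n,s)$, these are the stated equations.
\end{proof}

\begin{remark}
Separating the cases $s<k$ and $s=k$, and the ranges of $n$, gives the six equations in Theorem 3.1 of Dhillon and Kataria (2025). There, $\lambda_j$ is written as $\Lambda c_j$, and $p_{0,s}^{\ta}$ is to be read as zero.
\end{remark}

By \eqref{mix}, it remains to find $u_N$. The next lemma expresses it through the free walk.

\begin{lemma}\label{walk}
For every $N\ge0$ and $f:\mathbb{Z}\to\mathbb{R}$,
\begin{equation}\label{tel}
\E f(W_N)=\E f(X_N)+\kappa\sum_{i=0}^{N-1}u_i(0)\big(\E f(X_{N-1-i})-\E f(X_{N-1-i}-1)\big).
\end{equation}
In particular,
\begin{equation}\label{empty}
\kappa\,u_N(0)=\frac{1}{N+1}\sum_{h\ge1}h\,v_{N+1}(-h).
\end{equation}
\end{lemma}
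\begin{proof}
All variables below take finitely many values. Let $Z_i=W_i+X_N-X_i$ be the final position when only the first $i$ steps are reflected, so that $Z_0=X_N$ and $Z_N=W_N$. We have $Z_{i+1}=Z_i$ except on the event $\{W_i=0,\ \xi_{i+1}=-1\}$, on which
\[
Z_{i+1}=X_N-X_{i+1},\qquad Z_i=X_N-X_{i+1}-1.
\]
This event has probability $\kappa u_i(0)$. It is independent of $X_N-X_{i+1}$, which is distributed as $X_{N-1-i}$. Summing $\E f(Z_{i+1})-\E f(Z_i)$ over $0\le i<N$ gives \eqref{tel}.

Now take $f(x)=-\E(\xi_1\ind_{\{x+\xi_1<0\}})$. The only negative step is $-1$, so $f(0)=\kappa$ and $f(x)=0$ for $x\ge1$. Thus $\E f(W_N)=\kappa u_N(0)$. For $j\ge1$, symmetry of the steps gives $\E(\xi_j\mid X_j)=X_j/j$, and hence
\begin{align*}
\E f(X_{j-1})&=-\E(\xi_j\ind_{\{X_j<0\}})=-\E(X_j\ind_{\{X_j<0\}})/j,\\
\E f(X_{j-1}-1)&=-\E(\xi_j\ind_{\{X_j\le0\}})=-\E(X_j\ind_{\{X_j\le0\}})/j.
\end{align*}
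These are equal, since the value $X_j=0$ contributes nothing. So the sum in \eqref{tel} vanishes, and the first line with $j=N+1$ gives \eqref{empty}.
\end{proof}

The law of the free walk is multinomial. Sorting its paths by the number $m_j$ of steps $jk$ and the number $d$ of steps $-1$, we have
\begin{equation}\label{multi}
\sigma^Nv_N(x)=\sum_{\substack{\m\in\N_0^l,\ d\ge0\\|\m|+d=N,\ k\|\m\|-d=x}}N!\,\frac{(k\mu)^d}{d!}\prod_{j=1}^l\frac{\lambda_j^{m_j}}{m_j!}.
\end{equation}
Both explicit formulas now follow by substitution.

\begin{theorem}\label{zero}
For $t\ge0$, the zero state probability is
\[
p_0^{\ta}(t)=\sum_{h=1}^\infty\sum_{\m\in\N_0^l}C_h^0(\m)H_{\gamma_h^0(\m)}(t),
\]
where $H_\gamma$ is the Mittag-Leffler series \eqref{H}.
\end{theorem}
\begin{proof}
In the expansion \eqref{multi} of $\sigma^{N+1}v_{N+1}(-h)$, we have $d=h+k\|\m\|$ and $N+1=\gamma_h^0(\m)$. So \eqref{empty} becomes
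\begin{equation}\label{C}
\sigma^Nu_N(0)=\sum_{h\ge1}\frac{h\,\sigma^{N+1}v_{N+1}(-h)}{k\mu(N+1)}=\sum_{h,\m:\ \gamma_h^0(\m)=N+1}C_h^0(\m).
\end{equation}
Insert this in \eqref{mix}. All terms are non-negative, so they may be summed in any order.
\end{proof}

\begin{theorem}\label{states}
For $t\ge0$, $n\ge1$ and $1\le s\le k$, with $(n',s')$ as in \eqref{next},
\begin{equation}\label{final}
p_{n,s}^{\ta}(t)=\sum_{(\m,r)\in I_n}A_r^{n,s}(\m)H_{a_r^{n,s}(\m)}(t)+R_{n,s}(t)-R_{n',s'}(t),
\end{equation}
where
\[
R_{n,s}(t)=k\mu\sum_{(\m,r)\in I_n}\sum_{h=1}^\infty\sum_{\m'\in\N_0^l}A_r^{n,s}(\m)\,C_h^0(\m')\,H_{a_r^{n,s}(\m)+\gamma_h^0(\m')}(t).
\]
The three series in \eqref{final} have non-negative terms and converge.
\end{theorem}
\begin{proof}
Let $x=g_k(n,s)$, so that $x+1=g_k(n',s')$. Taking $f$ to be the indicator of $\{x\}$ in \eqref{tel} gives
\begin{equation}\label{point}
u_N(x)=v_N(x)+b_N(x)-b_N(x+1),\qquad b_N(x)=\kappa\sum_{i=0}^{N-1}u_i(0)v_{N-1-i}(x).
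\end{equation}
In \eqref{multi}, put $r=\|\m\|-n$. Then $d=k(r+1)-s$, which is non-negative exactly when $r\ge0$. Hence
\begin{equation}\label{A}
\sigma^Nv_N(x)=\sum_{(\m,r)\in I_n:\ a_r^{n,s}(\m)=N+1}A_r^{n,s}(\m).
\end{equation}
Multiplying \eqref{C} at time $i$ by \eqref{A} at time $N-1-i$ and summing over $i$, we get
\[
\sigma^Nb_N(x)=k\mu\sum_{\substack{(\m,r)\in I_n,\ h\ge1,\ \m'\in\N_0^l\\a_r^{n,s}(\m)+\gamma_h^0(\m')=N+1}}A_r^{n,s}(\m)\,C_h^0(\m').
\]
The same holds for $x+1$ with $(n',s')$ in place of $(n,s)$. So, when inserted in \eqref{mix}, the three terms of \eqref{point} give the three series in \eqref{final}. As $0\le v_N\le1$ and $0\le b_N\le N$, Lemma \ref{clock} bounds the first series by $1$ and the other two by $\E K(t)=\sigma\E Y(t)<\infty$.
\end{proof}

\begin{remark}\label{correction}
With \eqref{H} written out, Theorem \ref{zero} is Theorem 3.2 of Dhillon and Kataria (2025), and Theorem \ref{states} for $s<k$ is their Theorem 3.3. For $s=k$, the first two series also agree with theirs. Their third series, however, is obtained from $(\m,r)\in I_n$ by replacing $\m$ with $(m_1+1,m_2,\dots,m_l)$. It is therefore only the part of $R_{n+1,1}(t)$ in which $m_1\ge1$. The same restriction occurs in Eq. (2.18) of the arXiv version of Pote and Kataria (2025).

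For $l=1$, that is, for the tempered Erlang queue with single arrivals, nothing is lost because $m_1=n+1+r$ on $I_{n+1}$. For $l\ge2$, the set $I_{n+1}$ has elements with $m_1=0$, such as $\m=(0,n+1,0,\dots,0)$, $r=n+1$. Their terms are positive for $t>0$, by Lemma \ref{clock} and $Y(t)>0$. So the printed expression is strictly larger than $p_{n,k}^{\ta}(t)$, and the correction is necessary.

For a direct check, take $k=n=1$ and $l=2$. The step sequences leading to $W_2=1$ are $(-1,1)$ and $(2,-1)$, so the coefficient of $H_3$ in \eqref{mix} is $\mu(\lambda_1+\lambda_2)$. Formula \eqref{final} gives $2\mu\lambda_2+\mu\lambda_1-\mu\lambda_2$, as it should. The printed formula gives $2\mu\lambda_2+\mu\lambda_1$.
\end{remark}

\end{document}
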